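\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Nobs}{N_{\mathrm{obs}}}
\newcommand{\Nhid}{N_{\mathrm{hid}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Inferring hidden states in a random kinetic Ising model:\\ a short proof of the replica formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of hidden spins in a kinetic Ising model with parallel dynamics, random initial state and known, independent Gaussian couplings. A fraction $\lambda$ of the sites is observed during a fixed time window. Bachschmid-Romano and Opper solved this problem by the replica method, and we give a short rigorous derivation of their solution. For every coupling strength and every $0<\lambda<1$, the free energy per site converges to the smallest value of the replica functional among the solutions of the order parameter equations. The formulas for the overlaps, the distribution of local magnetizations and the Bayes error hold whenever a single solution attains this value. We show that this is the case for all but countably many $\lambda$.
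\end{abstract}

\section{Introduction}

Kinetic Ising models with asymmetric couplings are a standard test case for inference from the activity of a network \cite{MS}. When only part of the network is recorded, the remaining spins have to be estimated, and several approximate algorithms are available for this task \cite{DR,TH,BHTR}. The best performance that any algorithm can reach was calculated by Bachschmid-Romano and Opper \cite{BO}. Their calculation continues an integer number of replicas to real values and assumes replica symmetry. It also sets all order parameters with two different times to zero, a choice which they check for self-consistency. We know of no earlier rigorous proof of their result.

The closest theorems concern static models. Reeves and Pfister \cite{RP} analysed random linear estimation by adding one measurement at a time. Barbier et al.\ \cite{GLM} solved the generalized linear model with the adaptive interpolation method of Barbier and Macris \cite{BM}. The prediction for several layers \cite{Manoel} was proved for two layers by Gabri\'e et al.\ \cite{Gabrie}, and for any number by Chen and Xia \cite{CX}, who solve a Hamilton--Jacobi equation for each layer. A short argument based on convexity is available for Gaussian channels \cite[Appendix B]{CCM}. Unrolled in time, the kinetic Ising model is a layered network. However, it uses the \emph{same} matrix in every layer, whereas \cite{Gabrie,CX} require independent matrices.

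In this paper we use the chain rule for information. We remove the observations at the last time one by one, and compensate for each by a weak Gaussian observation of the earlier spins. This shortens the time window by one step and yields a scalar recursion for the free energy. Only the observations are changed along the way, so no interpolation of the dynamics is needed, and there is no differential equation to solve. Nor do we have to compute the order parameters with two times. We bound the information in one observation from above by forgetting the past of its site, and from below by revealing that past. Both bounds lead to the same recursion.

Several ingredients are borrowed. The induction over layers is that of \cite{CX}, the use of single observations follows \cite{RP}, and the adaptive choice of a Gaussian side channel comes from \cite{BM,GLM}. Lemma~\ref{lem:scalar} adapts a convexity property from \cite{GLM}, and Lemma~\ref{lem:overlap} is a version of overlap concentration \cite{Barbier}. Lemma~\ref{lem:cavity} combines the cavity method \cite{Mezard} with the second moment argument for random projections \cite{DF}. Information inequalities were used to reduce a matrix order parameter to a scalar in \cite{BKR}. Reading off marginals from the response to extra observations is familiar from coding theory \cite{MMRU}. All the lemmas are proved below from textbook facts, which are stated where they are needed.

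\section{The model and Bayes optimal inference}

Fix $k>0$ and an integer $T\ge1$. The couplings $J_{ij}$, $1\le i,j\le N$, are independent centred Gaussian variables of variance $k^2/N$. The initial state $x(0)$ is uniform on $\{\pm1\}^N$ and independent of $J$, and
\begin{equation}
P[x(t+1)\mid x(t),J]=\prod_i\frac{e^{x_i(t+1)g_i(t)}}{2\cosh g_i(t)},\qquad g(t)=Jx(t),\quad 0\le t<T.
\end{equation}
We write $x$ for the whole history, $x_i\in\{\pm1\}^{T+1}$ for the trajectory of site $i$, and $J_i$ for row $i$ of $J$. The observer knows $J$ and $s=(x_i)_{i\le \Nobs}$, where $\Nobs/N\to\lambda$. The other $\Nhid$ sites are hidden. At a hidden site $a$ the optimal prediction is the sign of the local magnetization $m_a(t)=\E[x_a(t)\mid s,J]$. The Bayes error and the free energy are
\[
\varepsilon(t)=P[x_a(t)m_a(t)<0],\qquad F=-\E\log P(s\mid J)=I(x;s\mid J).
\]
Here and below $I$ is mutual information and $H$ is entropy.

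The limit is described by a \emph{single spin problem} with parameters $v\in[0,1]$ and $r\ge0$. Let $\psi,\zeta,z$ be independent centred Gaussians with variances $k^2(1-v)$, $k^2v$ and $1$. Draw a spin $\sigma$ with mean $\tanh g$, where $g=\psi+\zeta$, and put
\begin{equation}\label{eq:m}
\phi=r\sigma+\sqrt r\,z,\qquad
m=\E[\sigma\mid\psi,\phi]=\frac{\E_\zeta[\sinh(g+\phi)/\cosh g]}{\E_\zeta[\cosh(g+\phi)/\cosh g]}.
\end{equation}
The fields $\psi$ and $\phi$ represent what is known from the past and from the future. With an independent sign $\xi$ of mean $\theta\in[0,1]$, define
\[
\cI_\theta(v,r)=I(\sigma;\sigma\xi,\phi\mid\psi),\qquad \cI=\lambda\cI_1+(1-\lambda)\cI_0 .
\]
Thus $\theta=1$ describes an observed spin and $\theta=0$ a hidden one.

For sequences $v=(v_t)_{0\le t<T}$ and $r=(r_t)_{0\le t<T}$, with the boundary values $v_{-1}=1$ and $r_T=0$, the replica functional is
\begin{equation}\label{eq:f}
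f(v,r)=\sum_{t=0}^{T}\cI(v_{t-1},r_t)-\frac12\sum_{t=0}^{T-1}r_tv_t .
\end{equation}
Let $\E_t$ refer to the single spin problem with parameters $(v_{t-1},r_t)$, and put $Q(t)=\E_t m^2$ for $0\le t\le T$. The order parameter equations are, for $0\le t<T$,
\begin{align}
v_t&=(1-\lambda)(1-Q(t)),\label{eq:v}\\
r_t&=k^2\,\E_{t+1}\Big[\lambda\,\E[\sigma-\tanh g\mid\psi,\sigma]^2+(1-\lambda)\,\E[\sigma-\tanh g\mid\psi,\phi]^2\Big].\label{eq:r}
\end{align}
These are the equations of \cite{BO}, with $r_t=-i\hat Q(t)$; see Appendix~\ref{app:dictionary}.

\begin{theorem}\label{thm:main}
Fix $k>0$ and $T\ge1$, let $0<\lambda<1$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] The free energy satisfies
\begin{equation}\label{eq:main}
\lim\frac FN=\min_{r\in[0,k^2]^T}\ \max_{v\in[0,1]^T}f(v,r)
=\min\{f(v,r):(v,r)\text{ solves \eqref{eq:v}, \eqref{eq:r}}\}.
\end{equation}
\item[(b)] For all but countably many $\lambda$, the minimizing solution is unique.
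\item[(c)] Suppose that the minimizing solution is unique, and use it to define $\E_t$. For a hidden site $a$ and $0\le t\le T$, the law of $m_a(t)$ converges to the law $p_t$ of $m$ under $\E_t$, and
\begin{equation}\label{eq:error}
\varepsilon(t)\to\frac12\Big(1-\int|m|\,p_t(dm)\Big).
\end{equation}
For two independent posterior samples $x^1,x^2$, the overlap $\Nhid^{-1}\sum_a x_a^1(t)x_a^2(t')$ of the hidden spins tends to $Q(t)\delta_{tt'}$ in probability. For any fixed number of hidden spins, at any sites and times, the expected relative entropy of their posterior law with respect to the product of its marginals tends to zero.
\end{enumerate}
\end{theorem}

In particular, (c) applies whenever \eqref{eq:v} and \eqref{eq:r} have only one solution. If they have several, \cite{BO} leaves the choice open and \eqref{eq:main} supplies it. In the case of a tie we determine only the free energy.

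We need the following properties of the single spin problem. They are proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
The function $\cI_\theta$ is continuously differentiable, with
\[
2\partial_r\cI_\theta=\E\Var(\sigma\mid\psi,\phi,\sigma\xi)\in[0,1],\qquad
2\partial_v\cI_\theta=k^2\,\E\big[\E[\sigma-\tanh g\mid\psi,\phi,\sigma\xi]^2\big]\in[0,k^2].
\]
The first expression is nondecreasing in $v$. The second is nonincreasing in $v$, and strictly decreasing if $\theta=1$.
\end{lemma}

This already gives the second equality in \eqref{eq:main}. Equations \eqref{eq:v} and \eqref{eq:r} say that $\nabla f=0$. Since $f$ is strictly concave in $v$, every solution has $f(v,r)=G(r):=\max_{v'}f(v',r)$. Conversely, let $r$ minimize $G$ and let $v$ be the corresponding maximizer. Maximizers are unique, so $G$ is differentiable, and
\[
2\partial_{r_t}G=2\partial_{r_t}f=(1-\lambda)(1-Q(t))-v_t .
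\]
The first term lies in $(0,1)$. If $r_t=0$, then $v_t=1$ and the derivative is negative. If $r_t=k^2$, then $v_t=0$ and it is positive. Hence $r$ is interior and \eqref{eq:v} holds. This makes $v$ interior, so \eqref{eq:r} holds too. The optimal pairs of the min--max problem are therefore exactly the minimizing solutions.

\section{Analysis of the free energy}\label{sec:free}

The induction requires more general observations. A \emph{scheme} provides the data $D=(J,S,y)$, where
\[
S_i(t)=x_i(t)\xi_i(t),\qquad y_i=B_ix_i+z_i .
\]
The $\xi_i(t)$ are signs with means $\theta_i(t)\in[0,1]$, the $z_i$ are standard Gaussian vectors, and all this noise is independent. The deterministic matrix $B_i$ matters only through $B_i^\top B_i$, which we call the \emph{strength} of the Gaussian observation. Strengths of independent observations add. The original problem has $B_i=0$ and $\theta_i(t)=1_{i\le\Nobs}$.

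We use two standard facts. First, if $Y$ is generated from $x$ with fresh noise, then $I(x;Y\mid D)=H(Y\mid D)-H(Y\mid x)$ can only decrease when $D$ is enlarged. The same holds for expected conditional covariances. Second, for a bounded random vector $u$ with covariance $\Sigma$, and $y=\sqrt\alpha\,u+z$ with independent standard Gaussian $z$, one has \cite{GSV,CT}
\begin{equation}\label{eq:gauss}
\frac{d}{d\alpha}I(u;y)=\frac12\E\big|u-\E[u\mid y]\big|^2,\qquad I(u;y)\le\frac12\log\det(\Id+\alpha\Sigma).
\end{equation}

Let $X$ be the matrix with columns $x(0),\dots,x(T-1)$, and let $X^1,X^2$ be independent samples of it given $D$. Write $\|\cdot\|$ for the operator norm, and set
\[
C=\frac{X^\top X}{N},\qquad \sQ=\frac{(X^1)^\top X^2}{N},\qquad M=\E C-\E\sQ,\qquad \kappa=\E\|\sQ-\E\sQ\| .
\]
The matrix $M$ is the expected posterior covariance of a row of $X$, averaged over the rows. All terms $o(1)$ refer to $N\to\infty$ and are uniform over schemes whose strengths obey a fixed bound.

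\begin{lemma}\label{lem:overlap}
We have $\E\|C-\Id\|=o(1)$, and likewise for the self-overlap of any deterministic set containing a positive fraction of the sites. Fix $\delta>0$, and let $M_\delta$ be the value of $M$ when every row of $X$ is observed with additional strength $\delta\,\Id$. Then
\[
\kappa\le c\sqrt{\tr(M-M_\delta)}+o(1),
\]
where $c$ depends only on $T$. The same holds if $X$ includes the column $x(T)$.
\end{lemma}

The proof is in Appendix~\ref{app:overlap}. To apply the lemma, add strength $\epsilon\,\Id$, with $\epsilon$ uniform on a fixed interval $[0,\beta]$. Since $0\le\tr M_\epsilon\le T$, the average of $\tr(M_\epsilon-M_{\epsilon+\delta})$ is at most $T\delta/\beta$. Letting $N\to\infty$ and then $\delta\to0$ gives
\begin{equation}\label{eq:kappa}
\E_\epsilon\,\kappa=o(1).
\end{equation}

\subsection{The information in one observation}

Let $e\in\mathbb R^T$ be the unit vector of time $T-1$.

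\begin{lemma}\label{lem:cavity}
Suppose that the observations in $D$ do not involve $x_i(T)$. Let $Y=(x_i(T)\xi,\ R^{1/2}x_i+z)$ be a further observation, with $\E\xi=\theta$, and put $\rho=R_{TT}$. Assume that $\kappa\le\gamma$ and $\E\|C-\Id\|\le\gamma^2$, where $0<\gamma<1/2$. Then
\begin{equation}\label{eq:low}
I(x;Y\mid D)\ge\cI_\theta(d,\rho)-\eta,\qquad d=\min\{b^\top Mb:\ b^\top e=1,\ |b|^2\le2/\gamma\}.
\end{equation}
If all entries of $R$ other than $R_{TT}$ vanish, then also
\begin{equation}\label{eq:up}
I(x;Y\mid D)\le\cI_\theta(e^\top Me,\rho)+\eta .
\end{equation}
The error $\eta$ depends only on $\gamma,k,T$ and a bound on $\|R\|$, and tends to zero with $\gamma$. It does not depend on the scheme that produces $D$.
\end{lemma}

\begin{proof}
Put $V=\Id-(1-\gamma)\E\sQ$. Since $0\preceq\E\sQ\preceq\E C\preceq(1+\gamma^2)\Id$ and $e^\top Ce=1$,
\begin{equation}\label{eq:V}
\tfrac\gamma2\Id\preceq V\preceq\Id,\qquad V\succeq M-\gamma^2\Id,\qquad e^\top Ve\le e^\top Me+\gamma .
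\end{equation}
In this proof $\psi$ and $\zeta$ are independent centred Gaussian vectors with covariances $k^2(\Id-V)$ and $k^2V$, and $\sigma\in\{\pm1\}^{T+1}$. The sign $\approx$ denotes equality up to an error with the properties claimed for $\eta$.

\emph{Removing a row.} Let $P'$ be the model in which the spins of site $i$ are drawn uniformly and independently, but act on the other sites as usual. Then $dP/dP'=w(x_i,J_iX)$, where
\[
w(\sigma,g)=\prod_{t<T}\big(1+\sigma(t+1)\tanh g(t)\big),\qquad e^{-2\sum_t|g(t)|}\le w\le2^T .
\]
Let $D'$ be $D$ without $J_i$, and let $\langle\cdot\rangle$ average over independent samples of $x$ from $P'(\cdot\mid D')$. Under $P'$ the row $J_i$ is independent of $(x,D')$. By Bayes' rule, any function $\varphi\ge0$ of two samples satisfies
\[
\E\varphi=\E'\frac{\langle\varphi\,w^1w^2\rangle}{\langle w\rangle}\ge2^{-T}e^{-4kT}\,\E'\langle\varphi\rangle .
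\]
In the last step we used $\langle w\rangle\le 2^T$ and integrated over $J_i$ with Jensen's inequality. Hence $C-\Id$ and $\sQ-(\Id-V)$ are $O(\gamma)$ in mean under $P'$ as well. So are $X^\top\langle X\rangle/N-(\Id-V)$ and $\langle X\rangle^\top\langle X\rangle/N-(\Id-V)$, which are conditional expectations of $\sQ-(\Id-V)$.

\emph{Gaussian fields.} Given $D'$ and two samples, $(J_iX^1,J_iX^2,J_i\langle X\rangle)$ is a centred Gaussian vector under $P'$. We have just shown that its covariance differs by $O(\gamma)$ in mean from that of $(\psi+\zeta^1,\psi+\zeta^2,\psi)$, where $\zeta^1,\zeta^2$ are independent copies of $\zeta$. Define
\[
q(\sigma)=\langle1_{x_i=\sigma}\,w(\sigma,J_iX)\rangle,\qquad \pi(\sigma)=\langle1_{x_i=\sigma}\rangle,\qquad \bar w(\sigma,\psi)=\E_\zeta w(\sigma,\psi+\zeta).
\]
Then
\begin{multline}\label{eq:clt}
\E'\big(q(\sigma)-\pi(\sigma)\bar w(\sigma,J_i\langle X\rangle)\big)^2\\
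=\E'\Big\langle1_{x_i^1=x_i^2=\sigma}\ \E_{J_i}\prod_{l=1,2}\big(w(\sigma,J_iX^l)-\bar w(\sigma,J_i\langle X\rangle)\big)\Big\rangle\approx0 .
\end{multline}
Indeed, the inner expectation is a continuous function of $V$ and the covariance, which range over a compact set. It vanishes at the covariance of $(\psi+\zeta^1,\psi+\zeta^2,\psi)$.

The mutual information of the channel $x_i\to Y$ is a continuous function of its input law and of $(\theta,R)$. Extend it to a function $\Xi$ of unnormalized input laws, homogeneous of degree one. The data have density $\sum_\sigma q(\sigma)$ with respect to $P'$, and the posterior of $x_i$ is proportional to $q$. Therefore
\[
I(x;Y\mid D)=\E'\,\Xi(q)\approx\E'\,\Xi\big(\pi\,\bar w(\cdot,J_i\langle X\rangle)\big)\approx\E'\E_\psi\,\Xi\big(\pi\,\bar w(\cdot,\psi)\big),
\]
by \eqref{eq:clt} and, once more, continuity in the covariance. The last expression equals $I(\sigma;Y\mid\psi,D')$ in the following experiment. Draw $\psi$ and $\zeta$, then $\sigma$ with probability $2^{-T-1}w(\sigma,\psi+\zeta)$. Finally draw $D'$ from $P'(\cdot\mid x_i=\sigma)$ and generate $Y$ from $\sigma$. The conditional law of $D'$ does not involve $\sigma(T)$.

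\emph{Forgetting or revealing the past.} If $Y$ involves only $\sigma(T)$, drop all conditioning except $\psi(T-1)$. This increases the information to $\cI_\theta(e^\top Ve,\rho)$, and \eqref{eq:up} follows from \eqref{eq:V} and Lemma~\ref{lem:scalar}.

For \eqref{eq:low}, condition in addition on $\zeta(0),\dots,\zeta(T-2)$ and $\sigma(0),\dots,\sigma(T-1)$. This decreases the information and makes $D'$ redundant. The earlier spins can be subtracted from $Y$, which leaves $\sigma(T)\xi$ and a Gaussian observation of $\sigma(T)$ of strength $\rho$. The field $\psi(T-1)+\zeta(T-1)$ has variance $k^2$. It is the sum of a known Gaussian part and an independent Gaussian residual of variance $k^2d'$, where $d'=\min_{b^\top e=1}b^\top Vb$ by linear regression. The information is thus exactly $\cI_\theta(d',\rho)$. By \eqref{eq:V} the minimizing $b$ has $|b|^2\le2/\gamma$, and so $d'\ge d-2\gamma$. Lemma~\ref{lem:scalar} now gives \eqref{eq:low}.
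\end{proof}

\subsection{Removing the last time step}

Given the $\theta_i(t)$, put $\cI^t=N^{-1}\sum_i\cI_{\theta_i(t)}$ and define, for $\rho\ge0$,
\begin{equation}\label{eq:rec}
\Phi_0(\rho)=\cI^0(1,\rho),\qquad
\Phi_t(\rho)=\min_{0\le r\le k^2}\ \max_{0\le v\le1}\Big[\Phi_{t-1}(r)+\cI^t(v,\rho)-\frac{rv}2\Big].
\end{equation}
By Lemma~\ref{lem:scalar}, each $\Phi_t$ is nondecreasing and $\frac12$-Lipschitz.

\begin{proposition}\label{prop:rec}
For a scheme with the same strength $R$ at every site,
\[
N^{-1}I(x;S,y\mid J)\ge\Phi_T(R_{TT})-o(1).
\]
If all entries of $R$ other than $R_{TT}$ vanish, equality holds up to $o(1)$.
\end{proposition}

\begin{proof}
For $T=0$ the sites are independent and the formula is exact. Assume the statement for $T-1$, and put $\rho=R_{TT}$ and $Y_n=(S_n(T),y_n)$. Let $D_{n,A}$ consist of $J$, the $S_i(t)$ with $t<T$, the observations $Y_1,\dots,Y_n$, and a Gaussian observation of strength $A$ of every row of $X$. Let $M(n,A)$ be the corresponding matrix $M$, and put $\cF(n,A)=N^{-1}I(x;D_{n,A}\mid J)$. We want $\cF(N,0)$, and the induction hypothesis applies to $\cF(0,A)$. The chain rule and \eqref{eq:gauss} give
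\begin{gather}
\cF(n,A)-\cF(n-1,A)=N^{-1}I(x;Y_n\mid D_{n-1,A}),\label{eq:chain}\\
\frac\alpha2\,b^\top M(n,A+\alpha bb^\top)b\le\cF(n,A+\alpha bb^\top)-\cF(n,A)\le\frac\alpha2\,b^\top M(n,A)b .\label{eq:side}
\end{gather}
In particular, adding $\epsilon\,\Id$ to $A$ raises $\cF$ by at most $T\epsilon/2$. Write
\[
U_n(v)=\cI_{\theta_n(T)}(v,\rho),\qquad L_n(r)=\max_{0\le v\le1}[U_n(v)-rv/2].
\]
By concavity, the maximum is attained at $v$ when $r=2U_n'(v)$. Fix small $\gamma,h>0$. At the end we let $N\to\infty$, then $h\to0$, then $\gamma\to0$.

\emph{Upper bound.} Here only $R_{TT}$ may be nonzero. Let $(r,v)$ be optimal in \eqref{eq:rec} for $t=T$. Put $r_n=2U_n'(v)$ and $\bar r=N^{-1}\sum_nr_n$, and follow the path
\[
A_n=\epsilon\,\Id+\frac1N\sum_{i>n}r_i\,ee^\top,\qquad \epsilon\text{ uniform on }[0,h].
\]
Let $u_n(\epsilon)=e^\top M(n-1,A_n)e$, a nonincreasing function of $\epsilon$ with values in $[0,1]$. Use \eqref{eq:up} if $\kappa\le\gamma$ for the data $D_{n-1,A_n}$, and the trivial bound $\log2$ otherwise. Together with \eqref{eq:chain} and \eqref{eq:side} this gives
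\begin{align*}
N[\cF(n,A_n)-\cF(n-1,A_n)]&\le L_n(r_n)+\tfrac12r_nu_n(\epsilon)+\eta+1_{\kappa>\gamma}\log2,\\
N[\cF(n-1,A_{n-1})-\cF(n-1,A_n)]&\ge\tfrac12r_nu_n(\epsilon+k^2/N).
\end{align*}
The two values of $u_n$ differ by at most $k^2/(Nh)$ on average over $\epsilon$, and the indicator has average $o(1)$ by \eqref{eq:kappa}. Subtract, sum over $n$, remove $\epsilon$ and apply the induction hypothesis to $\cF(0,\bar r ee^\top)$. We obtain
\[
\cF(N,0)\le\Phi_{T-1}(\bar r)+\cI^T(v,\rho)-\bar rv/2+\eta+Th/2+o(1).
\]
Optimality of $v$ means that $\bar r=r$ if $0<v<1$, that $\bar r\le r$ if $v=0$, and that $\bar r\ge r$ if $v=1$. The slopes of $\Phi_{T-1}$ lie in $[0,\frac12]$, so in each case replacing $\bar r$ by $r$ can only increase the right side. Its first three terms then sum to $\Phi_T(\rho)$.

\emph{Lower bound.} Now the path is chosen as we go. Suppose that $\tr A\le1/(\gamma h)$. For large $N$, \eqref{eq:kappa} provides an $\epsilon\le h^2$ for which the data $D_{n-1,A+\epsilon\Id}$ have $\kappa\le\gamma$. For these data take $d$ and a minimizing $b$ from \eqref{eq:low}, and put $r=2U_n'(d)\in[0,k^2]$. Then
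\begin{gather*}
I(x;Y_n\mid D_{n-1,A})\ge I(x;Y_n\mid D_{n-1,A+\epsilon\Id})\ge L_n(r)+rd/2-\eta,\\
hrd/2\ge\cF(n-1,A+hr\,bb^\top)-\cF(n-1,A)-Th^2/2 .
\end{gather*}
The second line is \eqref{eq:side} at $A+\epsilon\,\Id$, followed by removal of $\epsilon$. Inserting both lines in \eqref{eq:chain}, with $p=1/(Nh)$, gives
\begin{equation}\label{eq:step}
\cF(n,A)\ge(1-p)\,\cF(n-1,A)+p\,\cF(n-1,A+hr\,bb^\top)+\frac{L_n(r)-\eta-Th/2}{N}.
\end{equation}
If $\tr A>1/(\gamma h)$, take $r=0$ and $b=e$. Then \eqref{eq:step} holds with an extra error of at most $L_n(0)/N\le(\log2)/N$.

The right side of \eqref{eq:step} is an expectation over a random step. Start from $A_N=0$. At step $n=N,\dots,1$, choose $(r_n,b_n)$ as above for $A=A_n$. With probability $p$ set $A_{n-1}=A_n+hr_nb_nb_n^\top$, and otherwise set $A_{n-1}=A_n$. These matrices are bounded uniformly in $N$. Moreover $\E\tr A_0\le2k^2/\gamma$, so the threshold $1/(\gamma h)$ is crossed with probability at most $2k^2h$. Iterating \eqref{eq:step} and applying the induction hypothesis, we get
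\[
\cF(N,0)\ge\E\Big[\Phi_{T-1}(e^\top A_0e)+\frac1N\sum_nL_n(r_n)\Big]-\eta-O(h)-o(1).
\]
Put $\bar r=N^{-1}\sum_nr_n$. Since $b_n^\top e=1$, the difference $e^\top A_0e-\bar r$ is a sum of martingale differences, with total variance at most $Nph^2k^4=hk^4$. We may therefore replace $e^\top A_0e$ by $\bar r$ at a cost $O(\sqrt h)$. Finally, a sum of maxima is at least the maximum of the sum, so
\[
\Phi_{T-1}(\bar r)+\frac1N\sum_nL_n(r_n)\ge\Phi_{T-1}(\bar r)+\max_v\big[\cI^T(v,\rho)-\bar rv/2\big]\ge\Phi_T(\rho).\qedhere
\]
\end{proof}

For the original observations, $\cI^t\to\cI$ uniformly. Unrolling \eqref{eq:rec} shows that $\Phi_T(0)$ tends to $\min_r\max_vf$, because the maximization over each $v_t$ is separate. This proves Theorem~\ref{thm:main}(a).

\section{Distribution of local magnetization}

We now probe the posterior by extra observations. Fix $\theta\in[0,1]^{T+1}$. To \emph{test} a hidden site $a$ is to observe $Y_a=(x_a(t)\xi_a(t))_t$, with $\E\xi_a(t)=\theta(t)$. Let
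\[
j_N(n)=I(x_a;Y_a\mid J,x_1,\dots,x_n),\qquad a>n .
\]
The sites are exchangeable, so this does not depend on $a$. It is nonincreasing in $n$.

Suppose that a fraction $\lambda$ of the sites is observed and a further fraction $\delta$ is tested. By Proposition~\ref{prop:rec}, the information per site converges to $\cP(\lambda,\delta)=\min_r\max_v(f+\delta j)$, where
\[
j(v,r)=\sum_{t=0}^T(\cI_{\theta(t)}-\cI_0)(v_{t-1},r_t)=\sum_{t=0}^T\big[\E_tH_2(\theta(t)m)-H_2(\theta(t))\big].
\]
Here $H_2(m)=\log2-\sum_{l\ge1}m^{2l}/(2l(2l-1))$ is the entropy of a spin with mean $m$. Using the minimizer of each of the two problems as a trial point in the other gives
\begin{equation}\label{eq:env}
\delta\,j(v'',r'')\le\cP(\lambda,\delta)-\cP(\lambda,0)\le\delta\,j(v',r').
\end{equation}
On the right, $r'$ is any minimizer for $\cP(\lambda,0)$ and $v'$ maximizes $(f+\delta j)(\cdot,r')$. On the left, $r''$ is any minimizer for $\cP(\lambda,\delta)$ and $v''$ maximizes $f(\cdot,r'')$.

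\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $\theta\equiv1$ the $j_N(n)$ are the increments of $F$ as a function of $\Nobs$. Hence $\cP(\lambda):=\cP(\lambda,0)$ is concave, and it is differentiable outside a countable set. Let $\lambda$ be a point of differentiability, and write $H_t=\E_tH_2(m)$, a function of $(v,r)$.

For $\theta\equiv1$ we have $\cP(\lambda,\delta)=\cP(\lambda+\delta)$, and the right inequality in \eqref{eq:env} holds for both signs of $\delta$. As $\delta\to0$, $v'$ tends to the unique maximizer of $f(\cdot,r')$. Thus $\cP'(\lambda)=\sum_tH_t$ at every minimizing solution.

On the other hand, the conditional entropy of a block of trajectories is at most the sum of the conditional entropies of its time slices. Bound the term of slice $t$ by \eqref{eq:env}, with $\theta$ the indicator of $t$, choosing a minimizing solution separately for each $t$. Letting $\delta\downarrow0$ gives $\cP'(\lambda)\le\sum_t\min H_t$, where the minima are over the compact set of minimizing solutions. So all of these solutions have the same $H_t$, for every $t$.

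These numbers determine the solution. We know $v_{-1}=1$. Given $v_{t-1}$, the quantity $H_t=(\cI_1-\cI_0)(v_{t-1},r_t)$ is strictly decreasing in $r_t$, by Lemma~\ref{lem:scalar} and $|m|<1$. It therefore fixes $r_t$, and then \eqref{eq:v} fixes $v_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $(v,r)$ be the minimizing solution, and let $n/N\to\lambda$. If $n$ sites are observed and $\lfloor\delta N\rfloor$ others are tested in turn, each test yields information at most $j_N(n)$. If only $n-\lfloor\delta N\rfloor$ sites are observed, each test yields at least $j_N(n)$, because the earlier data concern fewer than $n$ sites. Hence
\[
\frac{\cP(\lambda,\delta)-\cP(\lambda,0)}{\delta}\le\liminf j_N(n)\le\limsup j_N(n)\le\frac{\cP(\lambda-\delta,\delta)-\cP(\lambda-\delta,0)}{\delta}.
\]
Apply \eqref{eq:env} at $\lambda$ and at $\lambda-\delta$. By compactness and uniqueness, all the pairs appearing there tend to $(v,r)$ as $\delta\downarrow0$. We conclude that
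\begin{equation}\label{eq:test}
j_N(n)\to j(v,r)\qquad\text{for every }\theta .
\end{equation}

Take $\theta$ equal to $\vartheta$ at time $t$ and zero elsewhere. Then \eqref{eq:test} reads
\[
\E H_2(\vartheta m_a(t))\to\E_tH_2(\vartheta m),\qquad0\le\vartheta\le1 .
\]
Comparing power series in $\vartheta$ shows that every subsequential limit law of $m_a(t)$ has the even moments of $p_t$. Both laws are symmetric. For $p_t$, reverse all signs in the single spin problem. For $m_a(t)$, reverse $x_a$ and all $J_{ai},J_{ia}$ with $i\ne a$. Laws on $[-1,1]$ are determined by their moments, so $m_a(t)$ converges in law to $p_t$.

The law $p_t$ has no atom at zero. Indeed, for $t<T$ we have $r_t>0$, and $m$ is strictly increasing in $\phi$. For $t=T$ we have $\phi=0$ and $v_{T-1}<1$, and $m$ is strictly increasing in $\psi$. Since $\varepsilon(t)=\frac12\E[(1-|m_a(t)|)1_{m_a(t)\ne0}]$, we obtain \eqref{eq:error}.

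Next take $\theta\equiv1$. By \eqref{eq:test} and the chain rule, the conditional entropy of $l$ hidden trajectories tends to $l\sum_tH_t$. The sum of the conditional entropies of their individual spins has the same limit. The difference is the expected relative entropy with respect to the product of the marginals, which therefore tends to zero. For $t\ne t'$, Pinsker's inequality and Lemma~\ref{lem:overlap} then give
\[
\E\,m_a(t)m_a(t')=\E\,x_a(t)x_a(t')+o(1)=o(1).
\]
Thus the mean overlap of the hidden spins tends to $Q(t)\delta_{tt'}$.

It remains to show that the overlap concentrates. We use Lemma~\ref{lem:overlap} with the column $x(T)$ included. We have shown that $\tr M\to\mu(\lambda):=(1-\lambda)\sum_t(1-Q(t))$. The laws of $\sqrt\delta\,x_i+z_i$ for the different values of $x_i$ share a common part of mass $1-\chi$, where $\chi\to0$ as $\delta\to0$. This observation can therefore be simulated by revealing each trajectory independently with probability $\chi$. Hence $\liminf\tr M_\delta\ge\mu(\lambda')$ for every $\lambda'\in(\lambda+\chi,1)$ with a unique minimizing solution. By (b) we may let $\delta\downarrow0$ and $\lambda'\downarrow\lambda$ through such values. Uniqueness at $\lambda$ gives $\mu(\lambda')\to\mu(\lambda)$, and so $\kappa\to0$. The observed sites contribute to $\sQ$ only their self-overlap, which concentrates by Lemma~\ref{lem:overlap}. So the contribution of the hidden sites concentrates too.
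\end{proof}

\section{Results for long trajectories}

The error curves in \cite{BO} are computed from time independent solutions of the order parameter equations. Under a uniqueness assumption, this procedure follows from the variational formula. Define
\[
L(r,r')=\max_{0\le v\le1}[\cI(v,r')-rv/2],\qquad \ell(r)=L(r,r).
\]

\begin{proposition}\label{prop:stat}
Fix $k>0$ and $0<\lambda<1$, and suppose that $\ell$ has a unique minimizer $r_*$ on $[0,k^2]$. Let $v_*$ be the maximizer in $L(r_*,r_*)$. For any choice of minimizing solutions, $(v_t,r_t)\to(v_*,r_*)$ as $\min(t,T-t)\to\infty$. The pair $(v_*,r_*)$ solves the time independent form of \eqref{eq:v} and \eqref{eq:r}.
\end{proposition}

\begin{proof}
The maximizer in $L(r,r')$ is unique and nonincreasing in $r$. By Lemma~\ref{lem:scalar}, the derivative $\partial_2L$ in the second argument is therefore nonincreasing in the first. Integrating it from $r$ to $r'$ gives
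\[
L(r,r')\ge\ell(r)+W(r')-W(r),\qquad W(r)=\int_0^r\partial_2L(u,u)\,du .
\]
A minimizing solution minimizes $\cI(1,r_0)+\sum_{t<T}L(r_t,r_{t+1})$. Compare it with the sequence that is changed to $r_*$ strictly between two times $t_1<t_2$. Since $L$ and $W$ are Lipschitz,
\[
\sum_{t_1\le t<t_2}[\ell(r_t)-\ell(r_*)]\le c\,\big(|r_{t_1}-r_*|+|r_{t_2}-r_*|\big),
\]
with $c$ independent of $T$. Taking $t_1=0$ and $t_2=T$ shows that the full sum is bounded. So if $t$ and $T-t$ tend to infinity, there are $t_1\le t<t_2$ with $r_{t_1},r_{t_2}\to r_*$. The same inequality then forces $r_t\to r_*$. The remaining claims follow by continuity.
\end{proof}

Suppose in addition that $\lambda$ avoids the countable union over $T$ of the exceptional sets in Theorem~\ref{thm:main}(b). Then the Bayes error far from the boundaries converges to \eqref{eq:error} evaluated at $(v_*,r_*)$, the limit $N\to\infty$ being taken first.

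\section{Outlook}

The proof uses the asymmetry of the couplings through the independence of the rows of $J$. This makes the self-overlap diagonal, and it lets us remove one row by a bounded change of measure. Neither step applies as it stands to symmetric couplings. Our estimates are also not uniform in $T$. It would be interesting to treat time windows that grow with $N$, and dynamics in continuous time.

\appendix

\section{The single spin problem}\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
The derivative in $r$ is \eqref{eq:gauss}, applied conditionally on $(\psi,\sigma\xi)$.

For the derivative in $v$, let $p$ be the density of $Y=(\sigma\xi,\sqrt r\sigma+z)$ given $\psi$, and let primes denote derivatives in $\psi$. The density is an average over $\zeta$, so $\partial_vp=\frac{k^2}2p''$. Up to a term independent of $v$, we have $\cI_\theta=-\E_\psi\int p\log p$. As $\psi$ has variance $k^2(1-v)$,
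\[
\partial_v\cI_\theta=-\E_\psi\int\Big(\partial_v-\frac{k^2}2\partial_\psi^2\Big)(p\log p)=\frac{k^2}2\,\E_\psi\int\frac{(p')^2}{p}.
\]
From $\partial_gP(\sigma\mid g)=(\sigma-\tanh g)P(\sigma\mid g)$ we get $p'/p=\E[\sigma-\tanh g\mid\psi,Y]$. This is the stated formula, and $\E(\sigma-\tanh g)^2\le1$ gives the bound. The ratios $p'/p$ and $p''/p$ are bounded. Dominated convergence therefore justifies the differentiation and gives continuity of both derivatives up to the boundary.

For monotonicity, realize $g$ as a Brownian motion at time $k^2$, and $\psi=\psi_v$ as the same motion at time $k^2(1-v)$. By the Markov property, conditioning a function of $(g,\sigma)$ on $(\psi_v,Y)$ is the same as conditioning it on $Y$ and the path up to that time. This information shrinks as $v$ grows, which gives both monotonicity statements.

Suppose that $\theta=1$ and that $\partial_v\cI_1$ takes the same value at $0<v<v'<1$. Then the two conditional expectations of $\sigma-\tanh g$ agree almost surely. Given $\sigma=1$, the pair $(\psi_v,\psi_{v'})$ has a positive density on $\mathbb R^2$, so $\partial_\psi\log P(\sigma=1\mid\psi)$ must be constant. This is impossible, since $P(\sigma=1\mid\psi)$ is bounded and strictly increasing.
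\end{proof}

\section{Concentration of the overlaps}\label{app:overlap}

We prove Lemma~\ref{lem:overlap} in three steps. The argument is the same whether or not $X$ includes $x(T)$.

\emph{Self-overlaps.} Suppose that the self-overlap matrix of $x(0),\dots,x(t)$ tends to $\Id$ in probability, as it does for $t=0$. Given these states, the rows of $J$ are independent, and row $i$ has its Gaussian law reweighted by $w=\prod_{t'<t}(1+x_i(t'+1)\tanh g_i(t'))$. So the $x_i(t+1)$ are conditionally independent, with means $\E_g[w\tanh g(t)]/\E_gw$. Here $g$ is centred Gaussian, with covariance $k^2$ times the self-overlap matrix. For each of the finitely many histories of a site, this mean is a continuous function of the matrix and vanishes at $\Id$. For $t'\le t$, the average of $x_i(t')x_i(t+1)$ over a positive fraction of the sites thus has conditional variance $O(1/N)$, and its conditional mean tends to zero in probability. Induction on $t$ proves the first claim.

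\emph{The likelihood.} Let $Z$ be the density of $(S,y)$ given $J$, evaluated at the data. We may assume that the $B_i$ have a bounded number of rows. We claim that
\begin{equation}\label{eq:conc}
\E|\log Z-\E\log Z|=o(N).
\end{equation}
We use two facts from \cite{Vershynin}. The moment $\E\|J\|^2$ is bounded in $N$. Also, the $\Lambda$-neighbourhood of a set of standard Gaussian measure at least $\frac12$ has measure at least $1-e^{-\Lambda^2/2}$.

Let $\tau$ be an independent copy of the array $\xi$, and let $S\tau$ be the entrywise product. Up to a constant factor,
\begin{equation}\label{eq:Z}
Z=\E_\tau\exp\Big(\log P(x=S\tau\mid J)-\frac12\sum_i|y_i-B_i(S\tau)_i|^2\Big).
\end{equation}
The exponent is $O(N+N\|J\|+|z|^2)$, so $N^{-1}\log Z$ is bounded in $L^2$. It suffices to prove concentration in probability.

Generate $x_i(t)$ and $\xi_i(t)$ as the signs of the \emph{margins} $\tanh g_i(t-1)-U_i(t)$ and $\theta_i(t)-U_i'(t)$. Here $g(-1)=0$, and the $U,U'$ are independent and uniform on $[-1,1]$. Write each uniform variable as a Lipschitz function of a standard Gaussian. Together with $\sqrt NJ/k$ and $z$, these Gaussians form a standard Gaussian vector $\omega$. Call $\omega$ \emph{good} if
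\[
\|J\|\le\Lambda,\qquad|z|^2\le\Lambda N,\qquad\sum|\text{margin}|^{-1/2}\le\Lambda N .
\]
Each term of the sum has mean at most $2$, so $\omega$ is good with probability $1-O(1/\Lambda)$.

Fix $\Lambda$, and move a good $\omega$ by a distance at most $\Lambda$. Then $J$ moves by $O(N^{-1/2})$ in norm. If $o(N)$ spins change at time $t-1$, the vector of margins at time $t$ moves by $o(\sqrt N)$. For any $\alpha>0$, a sign can change only if its margin is at most $\alpha$ in size or moves by at least $\alpha$. So at most $\Lambda N\sqrt\alpha+o(N)/\alpha^2$ signs change, and this number is $o(N)$ because $\alpha$ is arbitrary. By induction on $t$, the arrays $x$, $S$ and $y$ all move by $o(\sqrt N)$ in Euclidean norm. As $\log\cosh$ is Lipschitz, the exponent in \eqref{eq:Z} changes by $o(N)$, uniformly in $\tau$. Hence so does $\log Z$.

Except with probability $2e^{-\Lambda^2/2}$, the point $\omega$ is within distance $\Lambda$ both of the set where $\log Z$ is at most its median and of the set where it is at least its median. If $\omega$ is also good, then $\log Z$ is within $o(N)$ of the median. Letting $\Lambda\to\infty$ proves \eqref{eq:conc}.

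\emph{Overlaps.} Put $\Delta=\tr(M-M_\delta)$. For a unit vector $b$ let $u=Xb$ and $\Sigma=\Cov(u\mid D)$, so that
\[
N^{-1}\tr\Sigma=b^\top\E[C-\sQ\mid D]\,b .
\]
Let $\iota(D)$ be the mutual information between $u$ and $y'=\sqrt\delta\,u+z'$ under the posterior given $D$, where $z'$ is fresh noise. Up to a constant, $\iota(D)=\E[\log Z-\log Z'\mid D]$, where $Z'$ belongs to the scheme with $y'$ appended. Hence $\E|\iota-\E\iota|=o(N)$ by \eqref{eq:conc}. The two formulas in \eqref{eq:gauss} give
\[
\frac2\delta\,\E\iota\ge N\,b^\top M_\delta b\ge\E\tr\Sigma-N\Delta,\qquad
\frac2\delta\,\iota\le\tr\Sigma-\|\Sigma\|+\frac1\delta\log(1+\delta\|\Sigma\|).
\]
In the second bound we used $\log(1+\alpha)\le\alpha$ for all eigenvalues except the largest. Since $\|\Sigma\|=O(N)$, it follows that
\[
\tr\Sigma-\E\tr\Sigma\ge\|\Sigma\|-N\Delta-\mathcal E,\qquad\E|\mathcal E|=o(N).
\]
The left side is centred. Taking expectations bounds $\E\|\Sigma\|$, and dropping $\|\Sigma\|$ bounds the negative part of the left side. Thus
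\[
\E\|\Sigma\|\le N\Delta+o(N),\qquad\E|\tr\Sigma-\E\tr\Sigma|\le2N\Delta+o(N).
\]
The matrix $\E[\sQ\mid D]$ is symmetric and $C$ concentrates. Polarization in $b$ therefore gives $\E\|\E[\sQ\mid D]-\E\sQ\|\le c\Delta+o(1)$. Finally, with $\Sigma_t=\Cov(x(t)\mid D)$, conditioning on one of the two samples gives
\[
\Var(\sQ_{tt'}\mid D)\le(\|\Sigma_t\|+\|\Sigma_{t'}\|)/N ,
\]
which has mean at most $2\Delta+o(1)$. Since $\Delta\le T+1$, the lemma follows.\qed

\section{Comparison with the replica expressions}\label{app:dictionary}

In \cite{BO} the field $\phi$ is a centred Gaussian of variance $r=-i\hat Q$, independent of $\psi$ and $\zeta$. Averages carry the normalized weight
\[
\tilde Z=\frac{\cosh(g+\phi)}{\cosh g}=\sum_{\sigma=\pm1}P(\sigma\mid g)\,e^{\sigma\phi}.
\]
The factor $e^{\sigma\phi}$ shifts the mean of $\phi$ to $r\sigma$, so the weighted law is that of our single spin problem. Under it, $\E[\sigma\mid\psi,\zeta,\phi]=\tanh(g+\phi)$. The equations of \cite{BO} for $Q(t)$ and $\hat Q(t)$ thus become \eqref{eq:v} and \eqref{eq:r}, and their distribution of magnetizations becomes $p_t$. Their boundary conditions correspond to $v_{-1}=1$ and $r_T=0$.

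Moreover $\cI_1=H(\sigma\mid\psi)$ and $\cI_0=r-\E\log\E_\zeta\tilde Z$. With these identities their final expression for the free energy equals $f-\log2$. The constant comes from the factor $2^{-N}$ in the initial condition, which is omitted in that expression.

\end{document}
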